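# A Spectral Dichotomy for the Average-Case Complexity of Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention on $n$ tokens needs $n^{2-o(1)}$ time under the Strong Exponential Time Hypothesis (SETH). The known reductions design the queries, keys and values. They do not tell us whether a given attention head is slow on typical inputs.

We answer this question at inverse-polynomial accuracy. Fix a normalized head whose query–key matrix has singular values $\lambda_1\ge\lambda_2\ge\cdots$, and run it on Gaussian tokens. Let
$$h:=\max_{k\ge 2\ln n}\frac{\ln(k/\ln n)}{\ln(1/\lambda_k)}.$$
If $h\to0$, the head can be evaluated in time $n^{1+o(1)}$. If $h$ stays bounded away from $0$, then under randomized SETH no truly subquadratic algorithm evaluates it, even with success probability $n^{-o(1)}$. In particular, every power-law spectrum of rank $(\log n)^{1+\Omega(1)}$ is hard.

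The lower bound needs neither Gaussian nor continuous noise. It holds for random sign matrices, and for any efficiently samplable bounded input with logits $O(\log n)$ after a small independent perturbation of its entries. The proof turns the paired initialization and multiplicative perturbation analysis of exponential networks [Gao, Mahadevan and Song, arXiv 2023] into a worst-case to average-case reduction.

## 1 Introduction

An attention head [VSP+17] compares every token with every other token. Fine-grained complexity indicates that this quadratic cost is unavoidable in the worst case [KWH23, AS23, GHS+25, HAP+26].

In applications, however, nobody chooses the queries, keys and values freely. The weights are fixed, all three vectors are functions of the same token, and the tokens are noisy. The worst-case bounds leave room for a fast algorithm that exploits the weights or the randomness of the tokens. This leads to the question we study.

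*Which attention heads can be evaluated in subquadratic time on typical inputs?*

Our starting point is a convergence proof. Gao, Mahadevan and Song [GMS23] train the network $\sum_r a_r\exp(\langle w_r,x\rangle)$ from a random initialization, using two facts. First, a small move of $w_r$ multiplies the output of its neuron by a factor close to one. Second, if neurons are duplicated with opposite signs, as in [MOSW22], the random initial output cancels. What remains is the effect of the small moves, and these can encode arbitrary labels.

The softmax denominator is an exponential network whose neurons are the keys. We use the same two facts to encode a worst-case instance of Orthogonal Vectors (OV) in small moves of random tokens.

### 1.1 Our Results

Write $L:=\ln n$. A head is a matrix $M\in\mathbb R^{d\times d}$, the scaled product of the query and key weights, together with a unit value vector $\nu$. Its output on tokens $x_1,\dots,x_n$ is
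$$o_i:=\frac{\sum_{j}\exp(x_i^\top Mx_j)\,\langle\nu,x_j\rangle}{\sum_{j}\exp(x_i^\top Mx_j)},\qquad i\in[n].$$
Errors are measured in $\ell_\infty$. A sequence of heads, one for each $n$, is *regular* if
$$d=n^{o(1)},\qquad \|M\|=O(1),\qquad \|M\|_F=o(\sqrt L),\qquad |\operatorname{tr}M|=O(L).$$
Here $\|M\|_F$ is the standard deviation of an off-diagonal logit, which the usual scaling makes constant. The trace is the mean logit of a token with itself.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $M$. Define
$$h(M):=\max_{2L\le k\le\operatorname{rank}M}\frac{\ln(k/L)}{\ln(1/\lambda_k)},$$
with $h(M):=0$ if the range is empty.

**Theorem 1.1 (Spectral dichotomy).** Fix a regular sequence of heads, and let the tokens be independent $\mathcal N(0,I_d)$ vectors.

- Part 1. Suppose $h(M)\to0$. For every $C$, an algorithm running in time $n^{1+o(1)}$ has error at most $n^{-C}$ with probability $1-1/n$.
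- Part 2. Suppose $\liminf h(M)>0$, and assume the OV hypothesis. For every $\epsilon>0$ there are $C,\eta>0$ such that no algorithm running in time $O(n^{2-\epsilon})$ has error at most $n^{-C}$ with probability at least $n^{-\eta}$.

The two cases cover every regular sequence along which $h$ converges. A general token covariance can be absorbed into $M$ and $\nu$. Three examples:

- A flat spectrum with $\|M\|_F=1$ is easy up to rank $L^{1+o(1)}$, and hard from rank $L^{1+\delta}$ for any fixed $\delta>0$.
- A power law $\lambda_k=k^{-a}$ with $a>1/2$ is hard from rank $L^{1+\delta}$, however large the constant $a$ is.
- A spectrum with $\lambda_k\le\exp(-k^{a})$ for a fixed $a>0$ is easy.

The second result concerns the input distribution. It allows discrete noise and dependence between tokens.

**Theorem 1.2 (Any input, any noise).** Assume the OV hypothesis. If the following conditions hold

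- $L^{1+\delta}\le d\le n^{0.1}$ for a fixed $\delta>0$, and $d^{-O(1)}\le\sigma\le1$.
- $(Q_0,K_0,v_0)\in\mathbb R^{n\times d}\times\mathbb R^{n\times d}\times\mathbb R^n$ is drawn from any distribution samplable in time $n^3$, with entries $O(1)$ and $\|Q_0K_0^\top/\sqrt d\|_\infty=O(L)$.
- $\chi$ is a fixed, efficiently samplable, non-constant, centered subgaussian variable, such as a random sign.
- $(Q,K,v)$ is obtained by adding an independent copy of $\sigma\chi$ to each entry.

Then the conclusion of Part 2 of Theorem 1.1 holds for $\operatorname{softmax}(QK^\top/\sqrt d)\,v$.

The exponent $1+\delta$ is sharp. With zero base, Theorem 9.1 gives almost linear time for $d\le L^{1+o(1)}$.

Alman and Song [AS23] prove worst-case hardness for $\operatorname{softmax}(QK^\top/d)v$ with $d=O(\log n)$ and entries of size $\Theta(\sqrt{\log n})$. Random signs are already hard in that regime.

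**Corollary 1.3.** Assume the OV hypothesis. For every $\epsilon>0$ there are $C,\eta>0$, $d=O(L)$ and $H=\Theta(\sqrt L)$ with the following property. For uniform $Q,K\in\{\pm H\}^{n\times d}$ and $v\in\{\pm1\}^n$, no $O(n^{2-\epsilon})$-time algorithm computes $\operatorname{softmax}(QK^\top/d)v$ to error $n^{-C}$ with probability at least $n^{-\eta}$.

The lower bounds also hold with a causal mask. Their constant $C$ is large, and we do not determine the cost of a prescribed accuracy. Some polynomial accuracy is necessary, since on independent Gaussian $Q,K,v$ the zero vector has error $n^{-1/2+o(1)}$ at standard scaling with $d\ge L$. We leave open logits of size $\omega(\log n)$, and Part 2 of Theorem 1.1 for discrete tokens with a general $M$.

## 2 Related Work

### 2.1 Attention computation

**Lower bounds.** Keles, Wijewardena and Hegde [KWH23] derive quadratic hardness from SETH. Alman and Song [AS23] locate a threshold in the entry size for $d=O(\log n)$. Gupta et al. [GHS+25] treat other temperatures and dimensions, and Saha et al. [SXYY26] treat several heads and layers. Haverbeck et al. [HAP+26] rule out even coarse approximation. All of these are worst-case results. Ours ask for higher accuracy than [HAP+26], but the reduction chooses neither the weights nor the input distribution.

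**Algorithms.** Polynomial approximation of the exponential gives fast algorithms for bounded inputs [AA22, AS23]. Other approaches use coresets [SM26] or sparsity of the kernel matrix [IKSW25]. Our upper bound is the polynomial method, with a truncation adapted to the spectrum. The main contribution is the lower bound, which shows that no other method handles a larger class of spectra.

### 2.2 Average-case fine-grained complexity

**Reductions.** Worst-case to average-case reductions are known for polynomials derived from OV [BRSV17], for clique counting [BBB19], and for other counting problems [DLW20]. They decode exact values of polynomials over finite fields. Here the algorithm returns approximate values of a ratio of exponential sums. Random inputs can also permit faster algorithms, as they do for OV [KW19].

**Tools we borrow.** Our gap comes from the distributed PCP framework [ARW17], through Rubinstein's protocol [Rub18]. We raise a small success probability by hiding an instance among random filler tokens. This sampler argument is familiar from direct product theorems and hardness self-amplification [IJKW10, HS23].

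**Roadmap.** Section 3 explains the ideas. Section 4 collects tools, and Section 5 defines the input model. Section 6 analyzes paired tokens. Section 7 proves the lower bounds, using a decoding lemma proved in Section 8. Section 9 gives the algorithm.

## 3 Technique Overview

**Perturbing by resampling.** Resampling some independent coordinates of a token moves it without changing its distribution. We store the worst-case instance in the choice of coordinates. Each call to the attention algorithm then has exactly the prescribed distribution.

**Cancelling by pairing.** We split the noisy coordinates into $g$ blocks. In each block, a query resamples one coordinate and a key resamples a set of coordinates. The original and resampled versions receive opposite signs. Because perturbations act multiplicatively, the signed sum of all $4^g$ exponentials factors over the blocks.

At logit scale $\alpha$, a block contributes about $\alpha$ if the query's coordinate lies in the key's set, and about $\alpha^2$ otherwise. We arrange that an orthogonal pair matches in every block, while a non-orthogonal pair matches in at most half. For $g=\Theta(L/\ln(1/\alpha))$ this creates a polynomial gap using few calls.

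**Removing the normalization.** The signed sum needs softmax denominators, but attention returns ratios, and we cannot choose the values. We surround the same active tokens with two different random fillers. This gives two linear equations for the unknown numerator and denominator. The contribution of a filler costs quadratic time, but we reuse it for about $n$ batches of keys.

## 4 Preliminary

### 4.1 Notations

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator norm, the Frobenius norm and the largest absolute entry. A random variable $X$, not necessarily centered, is *$A$-subgaussian* if $\mathbb E\exp(X^2/A^2)\le2$. This implies $\mathbb EX^2\le A^2$. For $s\in\{0,1\}^g$, $|s|$ is the number of ones. Throughout, $n$ is sufficiently large.

### 4.2 Model and Hardness Assumption

Algorithms run on a randomized word RAM and read their inputs rounded to $\operatorname{polylog}n$ bits. Their guarantees must hold for all large $n$. We describe computations with real numbers. Our numerical tests have inverse-polynomial slack, so $\operatorname{polylog}n$ bits suffice. The same precision suffices for singular value decompositions, since changing $M$ by $2^{-L^2}$ changes the output negligibly.

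In the lower bounds, the weights and parameters must be computable from $n$ in time $n^3$. Under the non-uniform version of the following hypothesis they may be arbitrary.

**Hypothesis 4.1 (OV hypothesis).** For every $\epsilon>0$ there is $c$ such that no bounded-error algorithm decides, in time $O(m^{2-\epsilon})$, whether two lists of $m$ vectors in $\{0,1\}^{c\log m}$ contain an orthogonal pair, one from each list.

Randomized SETH implies this hypothesis [Wil05].

**Lemma 4.2 ([Rub18, Theorem 3.1]).** For $2\le\kappa\le u$, disjointness of two subsets of $[u]$ has a polynomial-time protocol of the following form. Merlin sends Alice $O(u\log\kappa/\kappa)$ bits. Alice and Bob toss shared coins. Bob sends Alice $O(\kappa\log\kappa)$ bits, and Alice decides.

- If the sets are disjoint, some message of Merlin makes Alice accept with probability $1$.
- Otherwise, every message makes her accept with probability at most $1/2$.

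### 4.3 Probability Tools

**Lemma 4.3 (Hanson–Wright [RV13]).** Let $x$ have independent centered $O(1)$-subgaussian coordinates. For every matrix $G$, with probability at least $1-n^{-10}$,
$$|x^\top Gx-\mathbb E x^\top Gx|=O(\sqrt L\,\|G\|_F+L\|G\|).$$

**Lemma 4.4 (Erdős–Littlewood–Offord [Erd45]).** Consider a sum of independent variables, each uniform on two values. Suppose that for at least $N$ of them the two values differ by more than $w$. Then the sum lies in any given interval of length $w$ with probability at most $N^{-1/2}$.

**Fact 4.5.** Let $\varphi$ be a bounded function of independent variables $x_1,\dots,x_n$. Let $S\subseteq[n]$ be an independent random set with $\Pr[i\in S]\le\rho$ for all $i$. Then $\mathbb E_S\operatorname{Var}(\mathbb E[\varphi\mid x_S])\le\rho\operatorname{Var}\varphi$.

*Proof.* Take the orthogonal Hoeffding decomposition $\varphi=\sum_U\varphi_U$. The left side equals $\sum_{U\ne\emptyset}\Pr[U\subseteq S]\,\mathbb E\varphi_U^2$. ∎

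## 5 Problem Formulation

One model covers all our lower bounds. Token $i$ determines a query $q_i\in\mathbb R^d$, a key $k_i\in\mathbb R^d$ and a value $v_i\in\mathbb R$. Given the tokens, the algorithm must approximate
$$o_i=\frac{\sum_j\exp(\alpha\langle q_i,k_j\rangle)v_j}{\sum_j\exp(\alpha\langle q_i,k_j\rangle)}.$$
We perturb keys in the first half of the sequence and queries in the second half. Accordingly, set $y_i:=k_i$ for $i\le n/2$ and $y_i:=q_i$ for $i>n/2$.

**Definition 5.1 (Noisy source).** Let $A\ge2$ be a constant. Let $\alpha\in(0,1)$, $\sigma$, $r$ and $d$ depend on $n$, with
$$\alpha^A\le\sigma\le1,\qquad \alpha^{-1/A}L\le r\le d\le n^{0.1}.$$
In an *$A$-noisy source*, token $i$ is a function of a seed $(\omega_i,\xi_{i,1},\dots,\xi_{i,r})$. All components of all seeds are independent, and $\xi'_{i,c}$ denotes an independent copy of the real variable $\xi_{i,c}$. We require:

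- **Additivity.** $y_i=\mu_i+(\xi_{i,1},\dots,\xi_{i,r},0,\dots,0)$, where $\mu_i$ depends only on $\omega_i$. For $i\le n/2$, $v_i$ depends only on $\omega_i$.
- **Size.** The variables $\xi_{i,c}$, $(\xi_{i,c}-\xi'_{i,c})/\sigma$ and $\bar\mu_i:=(\sum_{c\le r}\mu_{i,c}^2)^{1/2}$ are $A$-subgaussian.
- **Spread.** $\Pr[|\xi_{i,c}-\xi'_{i,c}|\ge\sigma/A]\ge1/A$.
- **Range.** For each $i,j$, with probability at least $1-n^{-10}$, we have $|\alpha\langle q_i,k_j\rangle|\le AL$ and $|v_j|\le n^A$.
- **Values.** For every $\theta\in\mathbb R$, $\sum_{j\le n/2}\Pr[|v_j-\theta|\ge n^{-A}]\ge n/A$.
- **Efficiency.** After $O(n^3)$ preprocessing, time $n^{1/2}$ suffices to sample a seed and compute from it the rounded token and $(q_i,k_i,v_i)$, with failure probability $n^{-\omega(1)}$.

Tokens need not be identically distributed, and the three vectors of one token may be dependent. A condition on the values is needed because constant values make attention trivial.

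## 6 Paired Initialization and Perturbation

Section 6.1 fixes parameters and encodes the OV instance. Section 6.2 defines paired tokens. Sections 6.3 and 6.4 bound their signed sum from above and below.

### 6.1 Choice of Parameters

Fix $\epsilon\in(0,0.1]$ and $A\ge2$, and put $\eta:=\epsilon/40$. Let $c$ be the constant of Hypothesis 4.1 for $\epsilon/4$. Given an OV instance of size $m$, put $n:=\lceil\sqrt m\rceil$.

Choose the constant $\kappa$ in Lemma 4.2 so that Merlin has at most $n^\eta$ messages. Bob's messages then lie in an alphabet $\Sigma$ of constant size at least $2$. Define
$$\ell:=\Big\lfloor\frac{\ln(1/\alpha)}{10A\ln|\Sigma|}\Big\rfloor,\qquad D:=|\Sigma|^\ell,\qquad g:=\Big\lceil\frac{1200A\ln|\Sigma|\cdot L}{\ln(1/\alpha)}\Big\rceil.$$
From now on $\alpha\le\alpha_0$, for a sufficiently small constant $\alpha_0=\alpha_0(\epsilon,A)$.

**Claim 6.1.** We have

- Part 1. $\ell\ge4$ and $\ell g\ge60L$.
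- Part 2. $D\le\alpha^{-1/10}$ and $L\le gD\le r$.
- Part 3. $4^g\le(2A^2)^g\le n^\eta$.
- Part 4. $\alpha^{g/8}\le n^{-2A-2}$ and $\alpha^g\ge n^{-O(1)}$.

*Proof.* For small $\alpha$, the floor in $\ell$ loses at most a factor of two, which gives Part 1. Taking $\alpha_0$ small makes $g/L$ smaller than any prescribed constant, which gives Part 3. Part 2 follows from $L/\ln(1/\alpha)\le g\le L$ and $\ln(1/\alpha)\le D\le\alpha^{-1/(10A)}$. Part 4 follows from the definition of $g$ and from $\alpha\ge n^{-A}$, which holds since $r\le n$. ∎

We identify the first $gD$ coordinates with $[g]\times[D]$ and call $\{b\}\times[D]$ *block $b$*.

**Definition 6.2 (Labels).** Draw independent coins for $g\ell$ runs of the protocol, $\ell$ for each block.

- Each vector in the first OV list plays Bob. Its *query label* is $a\in[D]^g$, where $a_b$ lists Bob's $\ell$ messages in block $b$.
- Each pair consisting of a vector in the second list and a Merlin message has a *key label* $T=(T_1,\dots,T_g)$. Here $T_b\subseteq[D]$ is the set of lists that Alice accepts in all $\ell$ runs of block $b$.

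Block $b$ is a *hit* for $(a,T)$ if $a_b\in T_b$, and a *miss* otherwise.

**Claim 6.3.** For an orthogonal pair, some Merlin message gives $g$ hits. For a non-orthogonal pair and any fixed message, more than $g/2$ hits occur with probability at most $n^{-10}$.

*Proof.* The first statement is completeness. In the second, the blocks are independent, and each is a hit with probability at most $2^{-\ell}$. The probability is therefore at most $2^g2^{-\ell g/2}\le2^{-\ell g/4}\le n^{-10}$. ∎

### 6.2 Paired Tokens

**Definition 6.4.** Give token $i>n/2$ a query label $a$ and token $j\le n/2$ a key label $T$. Draw their seeds and the copies $\xi'_i,\xi'_j$. For $s,t\in\{0,1\}^g$:

- Version $s$ of token $i$ uses $\xi'_i$ in place of $\xi_i$ on the coordinates $(b,a_b)$ with $s_b=1$. Its query is $q_i(s)$.
- Version $t$ of token $j$ uses $\xi'_j$ in place of $\xi_j$ on the sets $\{b\}\times T_b$ with $t_b=1$. Its key is $k_j(t)$.

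Define
$$\Delta_{ij}:=\sum_{s,t}(-1)^{|s|+|t|}\exp(\alpha\langle q_i(s),k_j(t)\rangle).$$

For fixed labels, every version has the distribution of the original token.

By Additivity, $q_i(s)=q_i+\sum_bs_bu_b$ and $k_j(t)=k_j+\sum_bt_bw_b$, where $u_b$ and $w_b$ are supported on block $b$. Put
$$\beta_b:=\alpha\langle u_b,k_j\rangle,\qquad\beta'_b:=\alpha\langle q_i,w_b\rangle,\qquad\gamma_b:=\alpha\langle u_b,w_b\rangle.$$
On a miss, $\gamma_b=0$. On a hit, $\gamma_b=\alpha(\xi'_{i,c}-\xi_{i,c})(\xi'_{j,c}-\xi_{j,c})$ for the coordinate $c=(b,a_b)$.

**Lemma 6.5 (Factorization).** We have

- Part 1. $\Delta_{ij}=\exp(\alpha\langle q_i,k_j\rangle)\prod_{b}f_b$, where
$$f_b:=(e^{\beta_b}-1)(e^{\beta'_b}-1)+e^{\beta_b+\beta'_b}(e^{\gamma_b}-1).$$
- Part 2. Conditional on $(\omega_i,\xi_i,\xi_i')$, the distribution of $\Delta_{ij}$ is symmetric about zero.

*Proof.* Different blocks have disjoint supports, so
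$$\alpha\langle q_i(s),k_j(t)\rangle=\alpha\langle q_i,k_j\rangle+\sum_b(s_b\beta_b+t_b\beta_b'+s_bt_b\gamma_b).$$
The signed sum therefore factors, and block $b$ contributes $1-e^{\beta_b}-e^{\beta_b'}+e^{\beta_b+\beta_b'+\gamma_b}=f_b$.

For Part 2, exchange $\xi_j$ and $\xi'_j$ on $\{1\}\times T_1$. This preserves the distribution. It also exchanges $t_1=0$ with $t_1=1$, and so negates $\Delta_{ij}$. ∎

Define the energy of block $b$ by
$$E_b:=\sum_{c\in\{b\}\times[D]}\Big(q_{i,c}^2+k_{j,c}^2+\frac{(\xi_{i,c}-\xi'_{i,c})^2+(\xi_{j,c}-\xi'_{j,c})^2}{\sigma^2}\Big).$$
The Cauchy–Schwarz inequality gives
$$|\beta_b|,|\beta_b'|\le\alpha\sigma E_b,\qquad|\gamma_b|\le\alpha\sigma^2E_b.\tag{1}$$

### 6.3 Bounding Pairs with Many Misses

**Lemma 6.6.** If $(a,T)$ has at most $g/2$ hits, then with probability at least $1-6n^{-10}$,
$$\prod_b|f_b|\le(\alpha\sigma^2)^g\alpha^{g/4}.$$

*Proof.* Consider a sum of squares of at most $gD$ independent $A$-subgaussian variables. By the exponential Markov inequality, it exceeds $A^2(gD\ln2+10L)$ with probability at most $n^{-10}$. This threshold is at most $11A^2gD$.

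Apply this to the three kinds of variables in Size, for both tokens. Since $y_{i,c}^2\le2\mu_{i,c}^2+2\xi_{i,c}^2$, we obtain $\sum_bE_b\le110A^2gD$.

By Eq. (1) and $|e^x-1|\le|x|e^{|x|}$, every block satisfies
$$|f_b|\le(\alpha^2\sigma^2E_b^2+\alpha\sigma^2E_b)e^{3\alpha E_b}\le\alpha\sigma^2(1+E_b)^2e^{3\alpha E_b}.$$
On a miss the second summand is absent, so the last bound improves by a factor $\alpha$. Hence
$$
\begin{aligned}
\prod_b|f_b|&\le(\alpha\sigma^2)^g\alpha^{g/2}\prod_b(1+E_b)^2e^{3\alpha E_b}\\
&\le(\alpha\sigma^2)^g\Big(\sqrt\alpha\,(1+110A^2D)^2e^{330A^2D\alpha}\Big)^g\\
&\le(\alpha\sigma^2)^g\alpha^{g/4},
\end{aligned}
$$
where the first step counts the misses, the second uses the AM–GM inequality, and the third uses $D\le\alpha^{-1/10}$ and $\alpha\le\alpha_0$. ∎

### 6.4 Bounding Pairs with No Miss

**Lemma 6.7.** If $(a,T)$ has $g$ hits, then with probability at least $n^{-\eta}/4$,
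$$\prod_b|f_b|\ge(\alpha\sigma^2)^g\alpha^{g/8}.$$

*Proof.* With probability at least $1/4$, both $\bar\mu_i^2$ and $\bar\mu_j^2$ are at most $2A^2$. Condition on such $\omega_i,\omega_j$. The blocks are now independent, and $\mathbb E[E_b]\le14A^2D$.

By Spread, $|\gamma_b|\ge\alpha\sigma^2/A^2$ with probability at least $A^{-2}$. By Markov's inequality, $E_b>\alpha^{-1/4}$ with probability at most $14A^2D\alpha^{1/4}\le A^{-2}/2$. So with probability at least $(2A^2)^{-g}\ge n^{-\eta}$, every block has $|\gamma_b|\ge\alpha\sigma^2/A^2$ and $E_b\le\alpha^{-1/4}$.

On this event, Eq. (1) bounds $|\beta_b|$, $|\beta'_b|$ and $|\gamma_b|$ by $\alpha^{3/4}\sigma\le0.1$. Therefore
$$|f_b|\ge0.7|\gamma_b|-2|\beta_b\beta_b'|\ge\alpha\sigma^2(0.7A^{-2}-2\sqrt\alpha)\ge\alpha\sigma^2\cdot\alpha^{1/8},$$
where the last step uses $\alpha\le\alpha_0$. ∎

## 7 Hardness

Section 7.1 proves the general lower bound. Sections 7.2 and 7.3 derive the results of the introduction.

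### 7.1 Main Result

**Theorem 7.1 (Main lower bound).** Assume Hypothesis 4.1. Let $\epsilon\in(0,0.1]$, $A\ge2$ and $\eta=\epsilon/40$. There are $\alpha_0,C>0$ with the following property. If the following conditions hold

- The input distribution is a mixture of $A$-noisy sources with common parameters.
- A component of the mixture can be sampled in time $O(n^3)$.
- $\alpha\le\alpha_0$.

Then no algorithm running in time $O(n^{2-\epsilon})$ has error at most $n^{-C}$ with probability at least $n^{-\eta}$.

Put $B:=\lfloor n^{1-4\eta}\rfloor$ and $R:=\lceil n^{2\eta}\rceil$. Let $I$ and $J$ be uniformly random $B$-subsets of the second and first halves of $[n]$, respectively. Tokens in $I\cup J$ are *active*. A *filler* is a sample of all the other tokens. For $i\in I$, define
$$Z_i:=\sum_{j\in J}e^{\alpha\langle q_i,k_j\rangle},\qquad P_i:=\sum_{j\notin J}e^{\alpha\langle q_i,k_j\rangle},\qquad N_i:=\sum_{j\notin J}e^{\alpha\langle q_i,k_j\rangle}v_j.$$
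The *side sums* $P_i,N_i$ do not depend on the tokens in $J$. The next lemma is proved in Section 8.

**Lemma 7.2 (Recovering denominators).** For every $C'$ there is $C=C(C',A)$ with the following property. If the following conditions hold

- An algorithm runs in time $O(n^{2-\epsilon})$ and has error at most $n^{-C}$ with probability at least $n^{-\eta}/2$ on an $A$-noisy source.
- We are given random $I,J$, active tokens drawn from the source, and $R$ independent fillers.
- We are given the side sums for each filler.

Then in time $n^{2-\epsilon+4\eta+o(1)}$ we can compute $(Z_i)_{i\in I}$ to error $n^{-C'}$, with failure probability $O(n^{-3\eta})$.

*Proof of Theorem 7.1.* Suppose such an algorithm exists. Put
$$\Gamma:=n^{-A}(\alpha\sigma^2)^g\alpha^{g/8}.$$
Claim 6.1 and $\sigma\ge\alpha^A$ give $\Gamma\ge n^{-O(1)}$. Choose $C'$ with $4^gn^{-C'}\le\Gamma/10$, and take $C$ from Lemma 7.2. One run of our OV algorithm is as follows.

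1. Sample a component of the mixture, the labels, the sets $I,J$, and $R$ fillers.
2. Cut the query labels and the key labels into batches of size $B$, repeating labels to fill the last batches. Place each query batch on $I$ and each key batch on $J$. Draw independent paired tokens for them.
3. For each query batch, each $s\in\{0,1\}^g$ and each filler, compute the side sums directly.
4. For each query batch and each key batch:
   - For every $(s,t)$, apply Lemma 7.2 to version $s$ of the tokens in $I$ and version $t$ of the tokens in $J$.
   - Add the results with signs $(-1)^{|s|+|t|}$. This estimates $S_i:=\sum_{j\in J}\Delta_{ij}$ for all $i\in I$.
   - Take the row whose estimate is largest in absolute value. Test its OV vector against all OV vectors of the key batch, and accept if one is orthogonal to it.

**Correctness.** A run accepts only after finding an orthogonal pair. Suppose one exists. With probability at least $n^{-\eta}/2$, the attention algorithm succeeds on the sampled component with probability at least $n^{-\eta}/2$. Condition on such a component.

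Consider the two batches containing the orthogonal pair with its honest Merlin message, at positions $i^*$ and $j^*$. We need three properties, for these two batches only.

(a) Every $S_i$ is estimated within $\Gamma/10$. For each $(s,t)$, the active tokens have the source distribution and are independent of the fillers. By Lemma 7.2 and a union bound, (a) fails with probability $O(4^gn^{-3\eta})=O(n^{-2\eta})$.

(b) Every row with no orthogonal partner in the key batch satisfies
$$|S_i|\le n\cdot n^A(\alpha\sigma^2)^g\alpha^{g/4}\le\Gamma/n.$$
The first step follows from Claim 6.3, Lemmas 6.5 and 6.6, and Range, with total failure probability $O(n^{-8})$. The second is Part 4 of Claim 6.1.

(c) $|S_{i^*}|\ge\Gamma$. By Lemmas 6.5 and 6.7 and Range, $|\Delta_{i^*j^*}|\ge\Gamma$ with probability at least $n^{-\eta}/4-n^{-10}$. Condition on the randomness of these two paired tokens. The other terms $\Delta_{i^*j}$ are independent and symmetric, so their sum is symmetric. Hence $|S_{i^*}|\ge|\Delta_{i^*j^*}|$ with conditional probability at least $1/2$.

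All three properties hold with probability at least $n^{-\eta}/8-O(n^{-2\eta})\ge n^{-\eta}/10$. In that case the selected row has an orthogonal partner, and the run accepts. Thus $O(n^{2\eta})$ independent runs solve OV with probability $2/3$.

**Running time.** There are $O(n^{1+4\eta})$ query batches and $O(n^{1+5\eta})$ key batches. Steps 1 and 2 take time $O(n^3)$. Step 3 takes time
$$n^{1+4\eta+o(1)}\cdot2^gR\cdot n^2d\le n^{3.1+7\eta+o(1)}.$$
Step 4 takes time
$$n^{2+9\eta}\cdot4^g\cdot n^{2-\epsilon+4\eta+o(1)}\le n^{4-\epsilon+14\eta+o(1)}.$$
Over all runs, the total is $n^{4-\epsilon+16\eta+o(1)}=O(n^{4-\epsilon/2})=O(m^{2-\epsilon/4})$. This contradicts Hypothesis 4.1. ∎

With a causal mask, restrict the side sums to $j\le i$. Every row in $I$ sees the whole first half of the sequence, so this proof and those of Section 8 are otherwise unchanged.

### 7.2 A Fixed Head on Gaussian Tokens

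*Proof of Part 2 of Theorem 1.1.* We may assume $\epsilon\le0.1$ and $h(M)\ge\delta$ for a constant $\delta>0$. We show that the tokens form a noisy source with $\alpha\to0$.

**Choosing a band.** There is $k\ge2L$ with $k\ge L\lambda_k^{-\delta}$. For $k/2<c\le k$ we have
$$\lambda_k\le\lambda_c\le\|M\|_F/\sqrt L=o(1).$$
These values meet at most $1+\log_2(1/\lambda_k)$ dyadic intervals. Some dyadic interval $(\alpha/2,\alpha]$ therefore contains at least
$$\frac{k}{2+2\log_2(1/\lambda_k)}\ge L\lambda_k^{-\delta/2}+1\ge L\alpha^{-\delta/2}+1$$
of them, where the first step uses $\lambda_k\to0$ and the second uses $\alpha\ge\lambda_k$. Also $\alpha\to0$.

Let $W$ be the span of the corresponding right singular vectors. Choose $W'\subseteq W\cap\nu^\perp$ of codimension one in $W$, and put $r:=\dim W'\ge L\alpha^{-\delta/2}$.

**Choosing coordinates.** Take a singular value decomposition of $M$ restricted to $W'$. It gives an orthonormal basis $\psi_1,\dots,\psi_r$ of $W'$ and orthonormal vectors $\phi_1,\dots,\phi_r\in MW$ with
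$$M\psi_c=\lambda_c'\phi_c,\qquad\lambda'_c\in[\alpha/2,\alpha].$$
Extend the $\phi_c$ to an orthonormal basis of $\mathbb R^d$. Define
$$q_{i,c}:=\langle\phi_c,x_i\rangle,\qquad k_{j,c}:=\langle\phi_c,Mx_j\rangle/\alpha,\qquad v_j:=\langle\nu,x_j\rangle.$$
Then $\alpha\langle q_i,k_j\rangle=x_i^\top Mx_j$.

**Choosing seeds.** For $i>n/2$, let $\xi_{i,c}:=q_{i,c}$ for $c\le r$, and let $\omega_i$ consist of the remaining coordinates. Then $\bar\mu_i=0$.

For $j\le n/2$, let $\xi_{j,c}:=(\lambda_c'/\alpha)\langle\psi_c,x_j\rangle$, and let $\omega_j$ be the projection of $x_j$ onto $(W')^\perp$. Additivity holds with $\mu_{j,c}=\langle\phi_c,M\omega_j\rangle/\alpha$ and $v_j=\langle\nu,\omega_j\rangle$.

For $c\le r$ we have $M^\top\phi_c\in W$. So these coordinates of $\mu_j$ depend only on the projection of $\omega_j$ onto $W$, which is a standard Gaussian on a line. Since $\|M|_W\|\le\alpha$, $\bar\mu_j$ is at most the absolute value of that Gaussian.

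**The remaining conditions.** Each $\xi_{i,c}$ is a centered Gaussian with variance in $[1/4,1]$, so Size and Spread hold with $\sigma=1$. Values holds because $v_j\sim\mathcal N(0,1)$. Range follows from Lemma 4.3 and regularity, using the trace bound when $i=j$.

Efficiency holds because $d=n^{o(1)}$. Computing with $L^2$ extra bits determines the rounding of a Gaussian entry except with probability $n^{-\omega(1)}$. Theorem 7.1 now applies with a large enough constant $A$. ∎

### 7.3 Independent Noise

*Proof of Theorem 1.2.* Treat the base $(Q_0,K_0,v_0)$ as the mixture component. Take $\alpha=d^{-1/2}$, $r=d$, $\mu_i=0$ and $\xi_{i,c}=y_{i,c}$. Let $\omega_i$ hold the other noise of token $i$.

For a large constant $A$ we have $\sigma\ge\alpha^A$ and $r\ge\alpha^{-1/A}L$, the latter because $d\ge L^{1+\delta}$. Size holds because the base entries are bounded. Spread and Values hold because $\chi$ is non-constant and $\sigma\ge n^{-O(1)}$. By subgaussian tail bounds and Lemma 4.3, the noise changes a logit by $O(\sqrt L+L/\sqrt d)$ with the required probability, which gives Range. Apply Theorem 7.1. ∎

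*Proof of Corollary 1.3.* Take $A=10$, $\alpha=\alpha_0(\epsilon,10)$, $\sigma=1$ and $r=d=\lceil L/\alpha\rceil$, with uniform $\pm1$ entries and seeds as above. Hoeffding's inequality bounds each logit by $\alpha\sqrt{22dL}\le7L$ with probability $1-2n^{-11}$. The other conditions are immediate. Multiplying the queries and keys by $H=\sqrt{\alpha d}=\Theta(\sqrt L)$ gives the stated normalization. ∎

## 8 Removing the Normalization

This section proves Lemma 7.2. Put $\tau:=\alpha\sigma^2n^{-3A-2}$, so that $\tau\ge n^{-O_A(1)}$.

### 8.1 Two Fillers Give Different Outputs

**Lemma 8.1.** Let $o$ and $o'$ be the exact outputs for the same random active tokens and two independent fillers. For each $i\in I$,
$$\Pr[|o_i-o'_i|\le2\tau]=O(n^{-1/2}).$$

*Proof.* Condition on $\omega_i$. By Spread, each $c\le r$ independently satisfies $|q_{i,c}|\ge\sigma/(2A)$ with probability at least $1/(2A)$. Such a coordinate exists except with probability $e^{-r/(2A)}\le n^{-10}$.

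Now condition on the active tokens and the first filler. Fix such a $c$, and put $\theta:=o_i$. For the second input, define
$$Y:=\sum_je^{\alpha\langle q_i,k_j\rangle}(v_j-\theta).$$
If its logits obey Range, then $|o'_i-\theta|\le2\tau$ implies $|Y|\le2\tau n^{A+1}$.

Generate the second filler as follows. For each $j\le n/2$ outside $J$, draw two copies of $\xi_{j,c}$ and choose one by a fair coin. Call $j$ *useful* if the copies differ by at least $\sigma/A$ and $|v_j-\theta|\ge n^{-A}$.

These two events are independent, because $v_j$ depends only on $\omega_j$. The expected number of useful indices is thus at least $(n/A-B)/A$. By a Chernoff bound there are at least $n/(4A^2)$ of them, except with probability $e^{-\Omega(n)}$.

Except with overall probability $2n^{-9}$, the logits in row $i$ obey Range for both outcomes of every coin. The two possible terms of a useful $j$ then differ by at least
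$$n^{-A}\cdot n^{-A}\cdot\alpha\cdot\frac\sigma{2A}\cdot\frac\sigma A>4\tau n^{A+1},$$
where we used $|e^x-e^{x'}|\ge e^{\min(x,x')}|x-x'|$. Condition on everything except the coins and apply Lemma 4.4. ∎

### 8.2 Decoding

*Proof of Lemma 7.2.* Run the algorithm once with each filler. Call a run *successful* if its error is at most $n^{-C}$.

**Two runs succeed.** Let $\varphi$ be the success probability as a function of the $n$ tokens, and let $p:=\mathbb E\varphi\ge n^{-\eta}/2$. We have $\operatorname{Var}\varphi\le p$, and each position is active with probability at most $3B/n$. Fact 4.5 and Chebyshev's inequality give
$$\Pr\big[\mathbb E[\varphi\mid I,J,\text{active tokens}]<p/2\big]\le\frac{12B}{np}\le24n^{-3\eta}.$$
Outside this event the $R$ runs succeed independently, each with probability at least $n^{-\eta}/4$. At least two succeed, except with probability $\exp(-\Omega(n^\eta))$.

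We may assume that all $R$ inputs obey Range. We may also assume that, for every pair of fillers, at most $n^{0.8}$ rows of $I$ have $|o_i-o_i'|\le2\tau$. By Lemma 8.1 and Markov's inequality, these assumptions fail with probability $O(Rn^{-8}+R^2n^{-0.3})=O(n^{-3\eta})$.

**Each pair of runs gives a candidate.** Consider returned vectors $\hat o,\hat o'$ with side sums $P,N$ and $P',N'$. If $|\hat o_i-\hat o_i'|\ge\tau$, set
$$\hat Z_i:=\frac{N_i-N_i'-\hat o_iP_i+\hat o_i'P_i'}{\hat o_i-\hat o_i'}.$$
If more than $n^{0.8}$ rows remain, discard the pair. Otherwise compute $Z_i$ directly on the remaining rows.

The tokens in $J$ contribute the same amount to both numerators. Hence
$$o_i(Z_i+P_i)-N_i=o_i'(Z_i+P_i')-N_i'.$$
Suppose both runs succeed and $n^{-C}\le\tau/2$. Then the pair is not discarded. On the rows where we use the formula,
$$
\begin{aligned}
|\hat Z_i-Z_i|&=\frac{|(o_i-\hat o_i)(Z_i+P_i)-(o_i'-\hat o_i')(Z_i+P_i')|}{|\hat o_i-\hat o_i'|}\\
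&\le2n^{A+1-C}/\tau\\
&\le\zeta:=n^{-C'}/5,
\end{aligned}
$$
where the first step uses the preceding identity, the second uses Range, and the third is the choice of $C$.

**Selecting a candidate.** We have at most $R^2$ candidates, and one is within $\zeta$ of $Z$. While two survivors differ by more than $4\zeta$ in some row, compute that row directly to error $\zeta$. Delete every candidate that is farther than $2\zeta$ from the result.

Each round deletes a candidate, and the accurate one is never deleted. At the end, every survivor is within $5\zeta$ of $Z$.

**Running time.** The runs cost $O(Rn^{2-\epsilon})$. Building candidates costs $R^2n^{1.8+o(1)}d\le R^2n^{1.9+o(1)}$. Selection costs at most $R^6n^{1+o(1)}d$. Since $\epsilon\le0.1$, the total is $n^{2-\epsilon+4\eta+o(1)}$. ∎

## 9 The Almost Linear Time Algorithm

**Theorem 9.1 (General version of Part 1 of Theorem 1.1).** If the following conditions hold

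- The heads are regular and $h:=h(M)\to0$.
- Each token has independent centered $O(1)$-subgaussian coordinates.

Then for every $C$, the output can be computed to error $n^{-C}$ in time $n^{1+o(1)}$, with probability at least $1-1/n$.

*Proof.* Write $M=\sum_c\lambda_c\phi_c\psi_c^\top$, summing over the nonzero singular values. For $c\ge2L$,
$$\lambda_c\le(c/L)^{-1/h}\qquad\text{and}\qquad\lambda_c\le\|M\|_F/\sqrt{2L}=o(1).\tag{2}$$
Put $\rho_c:=\max\{2,\lambda_c^{-1/2}\}$. We have $\rho_c\lambda_c=O(1)$ for all $c$, and $\rho_c\lambda_c\le(c/L)^{-2}$ for $c\ge2L$. Hence $\sum_c\rho_c\lambda_c=O(L)$.

**Truncation.** For a pair $i,j$, put $z_c:=\lambda_c\langle\phi_c,x_i\rangle\langle\psi_c,x_j\rangle$, so that the logit is $\sum_cz_c$. By Lemma 4.3 and a union bound, with probability at least $1-1/n$ all values are at most $L$ in absolute value, and all pairs satisfy
$$\sum_c\rho_c|z_c|\le\frac12\sum_c\rho_c\lambda_c\big(\langle\phi_c,x_i\rangle^2+\langle\psi_c,x_j\rangle^2\big)\le C_1L$$
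for a constant $C_1$. This includes the pairs with $i=j$.

Put $C_2:=C+2C_1+1$. Let $\mathcal E$ be the set of vectors $\mathbf e$ of nonnegative integers with $\prod_c\rho_c^{\mathbf e_c}\le n^{C_2}$. Then
$$\Big|e^{\sum_cz_c}-\sum_{\mathbf e\in\mathcal E}\prod_c\frac{z_c^{\mathbf e_c}}{\mathbf e_c!}\Big|\le n^{-C_2}\sum_{\mathbf e}\prod_c\frac{(\rho_c|z_c|)^{\mathbf e_c}}{\mathbf e_c!}\le n^{C_1-C_2},$$
where the first step uses the definition of $\mathcal E$ and the second sums the exponential series.

Every true weight is at least $n^{-C_1}$. The truncated weights therefore have relative error at most $n^{-C-1}$, and the output has error at most $n^{-C}$.

Each retained monomial is a function of $x_i$ times a function of $x_j$. The set $\mathcal E$ is closed downward, so it can be enumerated by increasing one coordinate at a time. All numerators and denominators can thus be computed in time $n|\mathcal E|\operatorname{poly}(d,L)$.

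**Counting monomials.** For every fixed $\theta\in(0,1)$,
$$|\mathcal E|\le n^{C_2\theta}\prod_c(1-\rho_c^{-\theta})^{-1}\le n^{C_2\theta}\exp\Big(O_\theta\Big(\sum_c\lambda_c^{\theta/2}\Big)\Big),$$
where the first step sums $(n^{C_2}\prod_c\rho_c^{-\mathbf e_c})^\theta$ over all $\mathbf e$, and the second uses $\rho_c\ge2$ and $\rho_c\ge\lambda_c^{-1/2}$.

By concavity,
$$\sum_{c<2L}\lambda_c^{\theta/2}\le2L\big(\|M\|_F^2/(2L)\big)^{\theta/4}=o(L).$$
Once $h\le\theta/8$, the two bounds in Eq. (2) give
$$\sum_{c\ge2L}\lambda_c^{\theta/2}\le o(1)\sum_{c\ge2L}(c/L)^{-2}=o(L).$$
Therefore $|\mathcal E|\le n^{C_2\theta+o(1)}$ for every fixed $\theta$, which means $|\mathcal E|=n^{o(1)}$. ∎
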